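# Model-Free Safe Consensus of Polynomially Unstable Linear Agents under a Hard Input Bound and Arbitrary Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated Nussbaum functions reduce the control shock caused by unknown control directions, but a bounded gain does not keep the input below a prescribed limit. For every $U>0$, this paper constructs one deterministic distributed protocol whose inputs never exceed $U$ and in which each agent uses only its label and its relative output measurement. The protocol applies to stabilizable and detectable linear agents without exponentially unstable modes, provided that they have scalar outputs or share their imaginary-axis dynamics. The orders, resonance frequencies and their multiplicities, control directions, constant input delays, stable dynamics and graph are all unknown. First, the scalar Nussbaum gain is replaced by a delay filter whose delays are elongated as the error grows. Then, on strongly connected digraphs and on digraphs rooted at a leader with zero output, consensus is proved from every initial state in the absence of noise and disturbances. The same protocol keeps the disagreement bounded under any bounded continuous noise and sufficiently small persistent disturbances. Finally, the worst-case overshoot from initial states of size $r$ is shown to be of order $r^n$, up to an arbitrarily slowly growing factor, where $n$ is the size of the largest imaginary-axis Jordan block. No bounded controller has a smaller order, even if it is centralized and knows the model.

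## 1 Introduction

When the sign of a control coefficient is unknown, a controller has to try both directions. Nussbaum [2] did this with an oscillating gain of growing amplitude. The method was carried over to multi-agent systems with identical unknown directions by Chen *et al.* [3]. Non-identical directions were later handled by gains of different frequencies [4] and by feedback of each agent's own state [5]. These gains can produce very large transient inputs, known as control shocks.

To reduce the shock, Chen *et al.* [6] elongated the oscillations of the gain instead of amplifying them. Qiao *et al.* [1] combined this idea with nested frequencies, for first-order agents with arbitrary directions on undirected graphs. Their parameters depend on the number of agents and on bounds for the control coefficients, and they leave parameter selection and robustness open. Moreover, their bounded gain multiplies an error of arbitrary size, so no actuator limit is guaranteed. The underlying question is whether ignorance of the agents requires any additional actuator authority at all.

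For known models, bounded control is well understood. A stabilizable and detectable linear system can be globally stabilized by bounded feedback exactly when it has no exponentially unstable mode [7], and input delays can be accommodated [8]. Global consensus under saturation is known for neutrally stable agents and double integrators [9]. It is also known for general agents without exponentially unstable modes when the model is known and controller states are exchanged [10].

For unknown models, global results under saturation cover classes such as plants with one integrator [11] and marginally stable scalar systems [12]. Universal switching controllers [13, 14] handle general linear plants, but their inputs are unrestricted. The main obstacle to combining the two theories is a repeated pole at an unknown frequency. A bounded controller must lower its gain as the state grows, and a lower gain needs a more accurate frequency. While more and more candidates are being tried, the state keeps growing.

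This paper overcomes that obstacle, and does so in a network without communication. The contributions are as follows.

(i) A time-elongated gain with values in delay filters is constructed. One finite list of coefficient arrays, independent of the gain level, contains a stabilizing choice at every small gain level, with a uniform margin (Lemma 3.4).

(ii) A single protocol with $|u_i|\le U$ achieves global consensus for all agents and graphs of Section 2. It tolerates bounded noise and small persistent disturbances (Theorem 4.1). For these agents on graphs with a spanning tree, it succeeds whenever any bounded protocol using the same measurements does (Corollary 4.4).

(iii) On the graphs of Section 2, its overshoot has the best possible order up to an arbitrarily slowly growing factor (Theorems 4.1 and 4.3).

Several ingredients are borrowed. Elongation and nested frequencies come from [1, 4, 6], switching through candidates from [13, 14], and the treatment of a wrong candidate as a fictitious input from [15]. Scheduled low gain is due to [16, 17], and the stabilization of integrator chains by delays to [18]. The new parts are the finite list in (i), its use by agents that switch at unrelated times, and the mechanism that turns boundedness into convergence.

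Section 2 formulates the problem. Section 3 constructs the gains and proves their key property. Section 4 gives the protocol and the main results, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Graph Theory

The agents carry distinct positive integer labels, which form a finite set $\mathcal V$. They are coupled through a matrix $L=[l_{ij}]$ of one of two types. In each case $d$ denotes the disagreement of the outputs $y_i$.

- **(G1)** $L$ is the Laplacian of a strongly connected weighted digraph, and $d=\max_{i,j}|y_i-y_j|$.
- **(G2)** $L$ is a nonsingular M-matrix, and $d=\max_i|y_i|$. This covers followers that can all be reached from a leader with zero output.

In both cases $d$ and $|(L\otimes I)y|$ are within constant factors of each other.

We use the following standard facts [19]. Principal submatrices and Schur complements of nonsingular M-matrices are nonsingular M-matrices. So are the proper principal submatrices of an irreducible Laplacian. A nonsingular M-matrix has a positive diagonal, and dividing each row by its diagonal entry gives $I-W$, where $W\ge0$ has spectral radius less than one.

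**Lemma 2.1** (Kron reduction). *Let $\emptyset\ne S\subseteq\mathcal V$ and $H=\mathcal V\setminus S$. Put $L^S=L_{SS}-L_{SH}L_{HH}^{-1}L_{HS}$, with $L^{\mathcal V}=L$. Under (G1), $L^S\mathbf 1=0$ and every proper principal submatrix of $L^S$ is a nonsingular M-matrix. Under (G2), every principal submatrix of $L^S$ is a nonsingular M-matrix.*

*Proof.* The submatrix of $L^S$ on $S'\subseteq S$ is a Schur complement of the submatrix of $L$ on $S'\cup H$. Under (G1), $L\mathbf 1=0$ gives $L^S\mathbf 1=0$. ∎

### 2.2 Signals and Linear Systems

Signals vanish for $t<0$, and $(\mathsf S_\tau f)(t)=f(t-\tau)$. We write $\|f\|_I$ for the supremum of $|f|$ on $I$, $\|f\|_\infty$ when $I=[0,\infty)$, and $\|f\|_{2,I}$ for the $L^2$ norm. The imaginary unit is $\mathrm j$. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the network and on $U$.

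**Lemma 2.2.** *Let $(A,C)$ be observable and $\dot z=Az+f$. There is $c=c(A,C)$ such that, on every interval $I=[t_0,t_1]$,*
$$\|z\|_I\le c\,(|z(t_0)|+\|Cz\|_I+\|f\|_I).$$
*If $Cz$ and $f$ belong to $L^2$, then $z\in L^2$ and $z\to0$.*

*Proof.* Write $\dot z=(A-JC)z+JCz+f$ with $A-JC$ Hurwitz. ∎

### 2.3 Problem Formulation

Agent $i$ has input $u_i\in\mathbb R^m$, output $y_i\in\mathbb R^\ell$ and measurement $e_i$:
$$\dot x_i=A_ix_i+B_iu_i+w_i,\qquad y_i=C_ix_i+g_i*u_i,\qquad e_i=\sum_{j\in\mathcal V}l_{ij}y_j+\nu_i. \tag{1}$$
The disturbance $w$ is bounded and measurable. The noise $\nu$ is bounded and continuous on $[0,\infty)$.

**Assumption 1.** The eigenvalues of $A_i$ lie on the imaginary axis, $(A_i,B_i)$ is controllable, $(A_i,C_i)$ is observable, and $\int_0^\infty(1+t)|g_i(t)|\,dt<\infty$.

**Assumption 2.** Either $\ell=1$, or the pair $(A_i,C_i)$ is the same for all agents.

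Let $n$ be the size of the largest Jordan block among the $A_i$, with $n=1$ if there is none.

**Remark 1.** Every strictly proper, stabilizable and detectable linear system with spectrum in the closed left half-plane can be written as in (1) with Assumption 1. Its stable modes give $g_i$, and their free response is absorbed in $\nu$. A constant input delay $\tau$ is also covered. Artstein's variable $x_i+\int_{t-\tau}^te^{A_i(t-\tau-s)}B_iu_i(s)\,ds$ [20] replaces $B_i$ by $e^{-A_i\tau}B_i$ and changes $g_i$ by a shift and a compactly supported term. No sign, minimum-phase or relative-degree condition is imposed.

The objective is to make $d(t)\to0$ with $|u_i(t)|\le U$. Agent $i$ may use only $U$, the dimensions $m$ and $\ell$, its label, and the history of $e_i$.

Assumption 2 provides common coordinates. There are an observable pair $(A,C)$ and a Jordan basis $\{v_{rk}\}$, closed under conjugation, with
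$$Av_{rk}=\mathrm j\omega_rv_{rk}+v_{r,k-1},\qquad v_{r0}=0,$$
such that $(A_i,C_i)$ is the restriction of $(A,C)$ to the real vectors of
$$\mathcal X_i=\operatorname{span}\{v_{rk}:1\le k\le n_{ir}\}$$
for some integers $n_{ir}\ge0$. This is clear when the pairs coincide. When $\ell=1$, let $p_i$ be the characteristic polynomial of $A_i$ and identify each state with its free output, a solution of $p_i(d/dt)y=0$. Take $A$ to be differentiation and $C$ to be evaluation at $0$ on the solution space of the least common multiple of the $p_i$. Then $\mathcal X_i=\ker p_i(A)$.

## 3 Saturated Gains with Elongated Delays

In this section $U=1$. The general case follows by multiplying $B_i$ and $g_i$ by $U$.

For an integer $h\ge2$, consider arrays $K=(K_{qk\tau})$ of real $m\times\ell$ matrices, indexed by integers $0\le k<q\le h$ and by $\tau\in2^{-h}\mathbb Z\cap[0,1]$. Put $\|K\|=\sum|K_{qk\tau}|$. For $0<\mu\le1$, the array defines the filter
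$$(K^\mu e)(t)=\mu\sum_{q,k,\tau}K_{qk\tau}\,e\big(t-k\mu^{-1/q}-\tau\big). \tag{2}$$
Let $\mathcal K_h$ be the finite set of arrays with entries in $2^{-h}\mathbb Z$ and $\|K\|\le h$. Number its elements $0,\dots,M-1$, where $M=M(h)$. Padding with zeros gives $\mathcal K_h\subset\mathcal K_{h+1}$.

Define $\varepsilon_0<\dots<\varepsilon_{hM^h}$, depending only on $h$, by
$$\varepsilon_{hM^h}=2^{-h},\qquad \varepsilon_a=\varepsilon_{a+1}^{\,h}. \tag{3}$$
The *block of height $h$* starting at $\rho\ge1$ is the interval $[\rho,\rho')$, where
$$\mu=\varepsilon_0/\rho,\qquad \lambda_a=\varepsilon_a/\mu,\qquad \rho'=\lambda_{hM^h}.$$
On its *segments* $[\lambda_a,\lambda_{a+1})$, the gain of agent $i$ is
$$N_i(\chi)=K^\mu,\quad\text{where $K\in\mathcal K_h$ has number }\lfloor a/M^{i-1}\rfloor \bmod M. \tag{4}$$
We tile $[1,\infty)$ by blocks and set $N_i(\chi)=0$ for $\chi<1$. To choose the heights, fix any nondecreasing unbounded function $\varphi:[0,\infty)\to[1,\infty)$.

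**Lemma 3.1.** *The heights can be chosen so that, for each $h\ge2$ and all sufficiently large $\rho$, the interval $[\rho,\rho\,\varphi(\sqrt\rho)]$ contains a block of height $h$.*

*Proof.* Call consecutive blocks of heights $2,\dots,\bar h$ a sweep. The ratio $\Lambda_{\bar h}$ of its endpoints depends only on $\bar h$ and increases to infinity with $\bar h$. Start with $\bar h=2$. After a sweep that starts at $\rho_0$, use the largest $\bar h$ with $\Lambda_{\bar h}^2\le\varphi(\sqrt{\rho_0})$, or $\bar h=2$ if there is none. These values of $\bar h$ are nondecreasing and unbounded. If a large $\rho$ lies in one sweep, the next sweep contains height $h$ and ends no later than $\rho\,\varphi(\sqrt\rho)$. ∎

**Remark 2.** As in [1], the agents run through their choices at nested frequencies, here the digits of $a$ in base $M$. What is saturated is the input itself. If $\|e\|_{[0,t]}\le\chi$, then
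$$|(N_i(\chi)e)(t)|\le h\mu\chi\le h2^{-h}\le\tfrac12. \tag{5}$$

The next lemma refines the delay stabilization of [18] by adding a norm bound close to one.

**Lemma 3.2.** *For every $q\ge1$ and $\eta>0$ there are $\kappa>0$ and $\theta\in(0,1)$ such that $Q(s)=\kappa(1-\theta e^{-s})^{q-1}$ has the following properties. The function $s^q+Q(s)$ has no zero with $\operatorname{Re}s\ge0$, and the impulse response of $Q/(s^q+Q)$ has $L^1$ norm at most $1+\eta$.*

The proof is in Appendix A. We next describe the network as it is seen by a subset of the agents.

**Lemma 3.3.** *Let $\emptyset\ne S\subseteq\mathcal V$ and $H=\mathcal V\setminus S$. There are linear functions $z_{\alpha k}$ of $x$, arranged in chains $\alpha$ of lengths $n_\alpha\le n$, such that*
$$\dot z_{\alpha k}=\mathrm j\omega_\alpha z_{\alpha k}+z_{\alpha,k+1}+\mathbf b_{\alpha k}u_S+w_{\alpha k},\qquad e_S=\sum_{\alpha,k}\mathbf c_{\alpha k}z_{\alpha k}+\nu^S. \tag{6}$$
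*Here $z_{\alpha,n_\alpha+1}=0$, $|w_{\alpha k}|\le c|w|$ and $|\nu^S|\le c(|e_H|+|\nu|+|g*u|)$.*

*There are also block-diagonal complex matrices $G_\beta$ and a matrix $W\ge0$ of spectral radius less than one, coupling only chains of equal frequency, such that*
$$\mathbf b_{\alpha n_\alpha}G_\beta\,\mathbf c_{\beta'1}=\delta_{\alpha\beta}(\delta_{\beta\beta'}-W_{\beta\beta'})\quad\text{whenever }\omega_\alpha=\omega_\beta=\omega_{\beta'}. \tag{7}$$
*The system (6), whose matrices we denote by $(\mathbf A,\mathbf B,\mathbf C)$, is observable.*

*Proof.* Eliminating $y_H$ from (1) gives $e_S=(L^S\otimes C)x_S+\nu^S$, with the stated bound on $\nu^S$. Let $x_{irk}$ and $b_{irk}u_i$ be the coordinates of $x_i$ and $B_iu_i$ along $v_{rk}$. They vanish for $k>n_{ir}$.

Under (G1), choose for each $r$ a reference agent $\iota(r)\in S$ that minimizes $n_{ir}$. Under (G2) there is no reference agent, and terms containing $\iota(r)$ are omitted. Let $S_r$ be the set of $i\in S\setminus\{\iota(r)\}$ with $n_{ir}\ge1$. For $\alpha=(i,r)$ with $i\in S_r$, put $n_\alpha=n_{ir}$, $\omega_\alpha=\omega_r$ and
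$$z_{\alpha k}=x_{irk}-x_{\iota(r)rk},\qquad \mathbf b_{\alpha k}u_S=b_{irk}u_i-b_{\iota(r)rk}u_{\iota(r)},\qquad \mathbf c_{\alpha k}=L^S_{\cdot i}\otimes Cv_{rk}.$$
Then (6) holds, because $L^S\mathbf 1=0$ under (G1).

Fix a frequency, and consider only the chains $r$ of that frequency. By the Hautus test, the vectors $Cv_{r1}$ are linearly independent. For each $i$, so are the rows $b_{irn_{ir}}$ with $n_{ir}\ge1$. Choose rows $\pi_r$ and columns $f_{ir}$ with
$$\pi_rCv_{r'1}=\delta_{rr'},\qquad b_{ir'n_{ir'}}f_{ir}=\delta_{rr'}.$$
Make all choices, including that of $\iota$, compatible with conjugation.

For $\beta=(i,r)$, let the only nonzero block of $G_\beta$ be $f_{ir}\pi_r/l^S_{ii}$, in position $i$. Put $W_{(i,r),(j,r)}=-l^S_{ij}/l^S_{ii}$ for distinct $i,j\in S_r$, and let all other entries of $W$ be zero. By Lemma 2.1, $W\ge0$ and its spectral radius is less than one.

In (7), the only term needing comment is the reference term of $\alpha=(i',r')$ when $\iota(r')=i$. In that case $r'\ne r$, since $i\in S_r$, and $n_\alpha\ge n_{ir'}$. Hence $b_{ir'n_\alpha}$ is either zero or $b_{ir'n_{ir'}}$, and it annihilates $f_{ir}$. This proves (7).

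Since $I-W$ is invertible, (7) shows that the vectors $\mathbf c_{\beta1}$ of each frequency are independent. The Hautus test gives observability. ∎

Define the weighted norm
$$|z|_\mu=\max_{\alpha,k}\ \mu^{(n_\alpha-k+1)/n_\alpha}|z_{\alpha k}|.$$

**Lemma 3.4** (one finite list for all gain levels). *There are $h_0$, $\mu_0>0$ and $c$ with the following property. For every $S$ and every $\mu\le\mu_0$, there are arrays $K_i\in\mathcal K_{h_0}$, $i\in S$, such that any solution of (6) on $I=[t_0,t_1]$ with*
$$u_i=K_i^\mu(e_i\mathbf 1_{t\ge t_0})+v_i,\qquad i\in S,$$
*satisfies*
$$\mu\|e_S\|_I\le c\,\big(|z(t_0)|_\mu+\|v\|_I+\|w\|_I+\mu\|\nu^S\|_I\big). \tag{8}$$

The proof is in Appendix A.

**Remark 3.** A filter tuned to a resonance $\omega$ of multiplicity $q\ge2$ would need to know $\omega$ to within about $\mu^{1/q}$. The filter (2) needs only the phase $\omega\mu^{-1/q}$ modulo $2\pi$, to a fixed accuracy. This is why the list does not grow as $\mu\to0$.

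The next estimate, of Landau–Kolmogorov type, controls the state left behind by wrong choices.

**Lemma 3.5.** *Let $\lambda\ge1$. Suppose that $|u_i|\le1$, $|w|\le1$ and $|\mathbf Cz|\le c\lambda$ on $[t_*,t_0]$, and that $|z(t_*)|\le c\lambda^{1/n}$. Then $|z(t_0)|_\mu\le c(\mu\lambda)^{1/n}$ for every $\mu\le1/\lambda$.*

*Proof.* Lemma 2.2 gives $|z|\le c\lambda$ on the interval. Fix a chain $\alpha$, and put $T=\lambda^{1/n_\alpha}$ and $\xi_k=\lambda^{-1}T^{k-1}e^{-\mathrm j\omega_\alpha t}z_{\alpha k}$. By (6), $|T\dot\xi_k-\xi_{k+1}|\le c$. We also have $|\xi_1|\le c$ and $|\xi(t_*)|\le c\lambda^{1/n}/T\le c$.

Lemma 2.2, applied to the integrator chain in the time variable $t/T$, gives $|\xi|\le c$. Thus $|z(t_0)|_{1/\lambda}\le c$. Finally, $|z|_\mu\le(\mu\lambda)^{1/n}|z|_{1/\lambda}$ when $\mu\lambda\le1$. ∎

The following theorem takes the place of the usual lemma on sums of Nussbaum functions. Put
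$$\chi_i(t)=\|e_i\|_{[0,t]},\qquad \chi^*=\max_i\chi_i.$$

**Theorem 3.6.** *Let Assumptions 1 and 2 and either (G1) or (G2) hold. There are $h$ and $\delta>0$, depending only on the network, with the following property. Suppose that*
$$|u_i|\le1,\qquad |u_i-N_i(\chi_i)e_i|\le\frac1{1+\chi_i}$$
*for all $i$ and $t$, and that $|w|\le\delta$ on $[t_*,\infty)$. Let $[\rho,\rho')$ be a block of height $h$ with*
$$\rho>\max\{\chi^*(t_*),\ |x(t_*)|^n,\ \|\nu\|_\infty,\ 1/\delta\}. \tag{9}$$
*Then $\chi^*(t)<\rho'$ for all $t$.*

*Proof.* Take $h\ge\max\{h_0,2n,\max\mathcal V\}$ with $2^{-h}\le\mu_0$, and let $\delta=\varepsilon_0$. One more condition on $h$ is imposed at the end. The constants $c$ below do not depend on $h$.

Suppose that $\chi^*$ reaches $\rho'$. Since $\chi^*$ is continuous, there is a first time $t_a>t_*$ at which $\chi^*=\lambda_a$, for each $a=0,\dots,hM^h$.

*Step 1: choice of a segment.* The sets $S_a=\{i:\chi_i(t_a)\ge\rho\}$ are nonempty and increase with $a$. Since $h\ge|\mathcal V|$, two consecutive sets among $S_0,S_{M^h},\dots,S_{hM^h}$ coincide. Call this set $S$.

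Over the $M^h$ segments between them, the first $h$ digits of $a$ take every combination of values. Hence, on one of these segments, (4) assigns to every $i\in S$ the array $K_i$ that Lemma 3.4 provides for $S$ and $\mu$. Fix this $a$ and put $I=[t_a,t_{a+1}]$.

*Step 2: agents outside $S$.* These agents have $|e_i|<\rho$ up to time $t_{a+1}$. By (9), the model (6) for $S$ therefore has $|\nu^S|\le c\rho$ up to that time. Consequently $|\mathbf Cz|\le c\lambda_a$ on $[t_*,t_a]$, and Lemma 3.5 gives
$$|z(t_a)|_\mu\le c\,\varepsilon_a^{1/n}.$$

*Step 3: agents in $S$.* For $t\in[t_a,t_{a+1})$, define $v_i=u_i-K_i^\mu(e_i\mathbf 1_{t\ge t_a})$. Note that $1/(1+\chi_i)\le1/\rho\le\varepsilon_0$.

If $\chi_i(t)\ge\lambda_a$, agent $i$ is using $K_i$. Then $v_i$ differs from $K_i^\mu(e_i\mathbf 1_{t<t_a})$ by at most $\varepsilon_0$, so $|v_i|\le h\varepsilon_a+\varepsilon_0$.

If $\chi_i(t)<\lambda_a$, agent $i$ is using an array of the same block. Both filters then act on a signal bounded by $\lambda_a$, so $|v_i|\le2h\varepsilon_a+\varepsilon_0$.

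*Step 4: contradiction.* Some agent in $S$ has $|e_i(t_{a+1})|=\lambda_{a+1}$. By (8), (3) and $h\ge2n$,
$$\varepsilon_{a+1}\le\mu\|e_S\|_I\le ch\,\varepsilon_a^{1/n}\le ch\,\varepsilon_{a+1}^2\le ch2^{-h}\varepsilon_{a+1}.$$
This is impossible once $h$ is chosen so that $ch2^{-h}<1$. ∎

## 4 Control Design for Unknown Agents with Bounded Inputs

Theorem 3.6 gives boundedness but does not exclude a sustained oscillation. A small additional term removes this possibility.

Let $\mathcal B$ be the set of pairs $\Gamma=(\Gamma^0,\Gamma^1)$ of real $m\times\ell$ matrices with $|\Gamma^0|+|\Gamma^1|\le1$. Fix a sequence $\sigma\mapsto(\Gamma_{i\sigma})_{i\ge1}$ that is dense in the product space $\mathcal B^{\mathbb N}$. The protocol is
$$u_i=U\left[N_i(\chi_i)e_i+\frac{\Gamma^0_{i\sigma_i}e_i+\Gamma^1_{i\sigma_i}\tilde e_i}{(1+\chi_i)^2}\right], \tag{10}$$
with the updating laws
$$\chi_i(t)=\max_{0\le s\le t}|e_i(s)|,\qquad \dot{\tilde e}_i=-\tilde e_i+e_i,\qquad \dot\zeta_i=|e_i|^2. \tag{11}$$
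Here $\tilde e_i(0)=0$, $\zeta_i(0)=1$, and $\sigma_i\ge1$ is the integer with $\sigma_i!\le\zeta_i<(\sigma_i+1)!$.

**Theorem 4.1.** *Consider (1) under Assumptions 1 and 2, with (G1) or (G2), and with the protocol (10), (11). There are $\delta>0$ and $c$, depending only on the network, $U$ and $\varphi$, such that the following hold for every initial state.*

(a) *The solution exists and is unique on $[0,\infty)$, and $|u_i(t)|\le U$.*

(b) *If $\limsup_{t\to\infty}|w(t)|<\delta$, then $d$ and all $\chi_i$ are bounded, and each $N_i(\chi_i)$ changes finitely often.*

(c) *If $\|w\|_\infty\le\delta$, then*
$$\|d\|_\infty\le c\,R\,\varphi(R),\qquad R=1+|x(0)|^n+\|\nu\|_\infty. \tag{12}$$

(d) *If the hypothesis of (b) holds and $w,\nu\in L^2$, then $d(t)\to0$ and $u\in L^2$. If also $\nu\to0$, then $u\to0$.*

The proof of (d) needs one more lemma. Take $U=1$ and $S=\mathcal V$ in (6). Then $\nu^S=\nu+\mathbf g*u$, where $\mathbf g=(L\otimes I)\operatorname{diag}(g_i)$. With hats denoting Laplace transforms, put
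$$\Pi(\omega,K)=\begin{pmatrix}\mathrm j\omega I-\mathbf A&-\mathbf BK\\-\mathbf C&I-\hat{\mathbf g}(\mathrm j\omega)K\end{pmatrix}.$$

**Lemma 4.2.** *Let $\mathcal N_i$ be fixed filters of the form (2), and let $D_i>0$. Define*
$$\hat K_\Gamma(s)=\operatorname{diag}\Big(\hat{\mathcal N}_i(s)+D_i\Gamma_i^0+\frac{D_i\Gamma_i^1}{s+1}\Big).$$
*For almost every $\Gamma=(\Gamma_i)_{i\in\mathcal V}$, the matrix $\Pi(\omega,\hat K_\Gamma(\mathrm j\omega))$ is invertible for all real $\omega$.*

The proof is in Appendix B.

*Proof of Theorem 4.1.* As before, take $U=1$.

(a) Since $|\tilde e_i|\le\chi_i$, the second term in (10) is at most
$$\frac{\chi_i}{(1+\chi_i)^2}\le\min\Big\{\frac14,\frac1{1+\chi_i}\Big\}.$$
With (5), this gives $|u_i|\le1$ and the input hypothesis of Theorem 3.6.

Between switching times, $e$ solves a Volterra equation with a locally integrable kernel and a causal feedback that is locally Lipschitz in the supremum norm. It has a unique local solution by contraction. Bounded inputs keep $e$ bounded on bounded intervals. The continuous nondecreasing functions $\chi_i$ and $\zeta_i$ therefore cross finitely many thresholds there, and the solution is global.

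(b) Choose $t_*$ with $|w|\le\delta$ on $[t_*,\infty)$. By Lemma 3.1, some block of height $h$ satisfies (9). Theorem 3.6 then bounds $\chi^*$, and $d\le c(\chi^*+\|\nu\|_\infty)$.

(c) Take $t_*=0$, and note that $\chi^*(0)\le cR$. For a sufficiently large constant $c_1$, every $\rho\ge c_1R$ satisfies (9) and the conclusion of Lemma 3.1 for the height $h$. Hence
$$\chi^*\le c_1R\,\varphi(\sqrt{c_1R})\le c_1\varphi(c_1)\,R\,\varphi(R),$$
which gives (12).

(d) In this part, constants may depend on the solution. By (b) and Lemma 2.2, $e$ and $z$ are bounded. The filter $N_i(\chi_i)$ is eventually a fixed filter $\mathcal N_i$, and $(1+\chi_i)^{-2}$ tends to some $D_i>0$. Choose $\Gamma\in\mathcal B^{\mathcal V}$ as in Lemma 4.2, write $K=K_\Gamma$, and put $v=u-Ke$. We claim that
$$\|e\|_{2,[0,\bar t]}\le c\,(1+\|v\|_{2,[0,\bar t]})\quad\text{for all }\bar t. \tag{13}$$

Let $\bar z$ and $\bar e$ be the truncations of $z$ and $e$ to $[0,\bar t]$. Let $\mathbf w=(w_{\alpha k})$, and let $\delta_t$ denote the unit impulse at $t$. In the sense of distributions,
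$$\dot{\bar z}-\mathbf A\bar z-\mathbf BK\bar e=\mathbf 1_{[0,\bar t]}(\mathbf Bv+\mathbf w)-\mathbf 1_{t>\bar t}\,\mathbf BK\bar e+z(0)\delta_0-z(\bar t)\delta_{\bar t},$$
$$\bar e-\mathbf C\bar z-\mathbf g*K\bar e=\mathbf 1_{[0,\bar t]}(\mathbf g*v+\nu)-\mathbf 1_{t>\bar t}\,\mathbf g*K\bar e.$$
The kernels of $K$ and $\mathbf g*K$ are finite measures with finite first moments, and $e$ is bounded. So the two terms supported in $t>\bar t$ are bounded in $L^1\cap L^\infty$, uniformly in $\bar t$.

Since $\hat{\mathbf g}(\mathrm j\omega)\to0$ as $|\omega|\to\infty$, Lemma 4.2 shows that $\Pi(\omega,\hat K(\mathrm j\omega))^{-1}$ is bounded on $\mathbb R$. Its first block column is $O(1/(1+|\omega|))$, so the two impulses contribute a bounded amount in $L^2$. Plancherel's theorem gives (13).

Now suppose that $e\notin L^2$. Fix $\eta>0$, and choose a time $t_\eta$ after which $N_i(\chi_i)=\mathcal N_i$ and $|(1+\chi_i)^{-2}-D_i|\le\eta$ for all $i$. There are arbitrarily large $\sigma$ with $|\Gamma_{i\sigma}-\Gamma_i|\le\eta$ for all $i\in\mathcal V$. For such a $\sigma$, let $\bar t$ be the first time at which $\max_i\zeta_i=(\sigma+1)!$. We estimate $v_i$ on three parts of $[0,\bar t]$.

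- On $[0,t_\eta]$, its $L^2$ norm is at most a constant $c_\eta$.
- After $t_\eta$, while $\sigma_i<\sigma$, we have $|v_i|\le c(|e_i|+|\tilde e_i|)$. This part contributes at most $c\sqrt{\sigma!}$.
- After $t_\eta$, while $\sigma_i=\sigma$, we have $|v_i|\le c\eta(|e_i|+|\tilde e_i|)$. This part contributes at most $c\eta\sqrt{(\sigma+1)!}$.

Substituting in (13) gives
$$\sqrt{(\sigma+1)!-1}\le c\,\Big(1+c_\eta+\sqrt{\sigma!}+\eta\sqrt{(\sigma+1)!}\Big),$$
where $c$ does not depend on $\eta$ or $\sigma$. Choosing $\eta<1/(2c)$ and letting $\sigma\to\infty$ gives a contradiction.

Thus $e\in L^2$, and so $u\in L^2$. Lemma 2.2 gives $z\in L^2$ and $z\to0$. Each $g_i*u_i$ is uniformly continuous and belongs to $L^2$, so it tends to zero. Hence $d\le c(|z|+|g*u|)\to0$. If also $\nu\to0$, then $e\to0$ and $u\to0$. ∎

The exponent in (12) cannot be lowered by any knowledge of the model or by communication.

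**Theorem 4.3.** *Let Assumptions 1 and 2 hold with $w=0$, and let some $x_i$ have positive dimension. Assume (G2), or (G1) with at least two agents. There is $c>0$ such that, for every sufficiently large $r$, some initial state with $|x(0)|=r$ gives $\|d\|_\infty\ge cr^n$ for all inputs with $|u_i|\le U$.*

*Proof.* Use (6) with $S=\mathcal V$. Reference agents have minimal chain lengths, so some chain $\alpha=(i,r')$ has $n_\alpha=n$. Take $x_i(0)$ along $\operatorname{Re}v_{r'n}$, and let the other agents start at zero. Then $|z_{\alpha n}(0)|\ge cr$, and the other coordinates of this chain start at zero. Integrating the chain gives
$$|z_{\alpha1}(t)|\ge c_1rt^{n-1}-c_2(1+t)^n.$$
At $t=\eta r$, with $\eta>0$ fixed and small, the right side is at least $cr^n$ for large $r$. Observability on $[t,t+1]$ gives $|z(t)|\le c(1+\|d\|_\infty)$, and the claim follows. ∎

For graphs that only have a spanning tree, solvability has an exact description. Let $\mathcal R$ be the set of agents from which all others can be reached. Recall that $p_i$ is the characteristic polynomial of $A_i$.

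**Corollary 4.4.** *Let Assumptions 1 and 2 hold, let $L$ be the Laplacian of a digraph with a spanning tree, and let $w=\nu=0$. The following are equivalent.*

1. *The polynomial $\gcd_{i\in\mathcal R}p_i$ divides every $p_j$.*
2. *The protocol (10), (11) gives $y_i-y_j\to0$ for all $i,j$, from every initial state.*
3. *Some well-posed family of causal maps $e_i\mapsto u_i$ with $|u_i|\le U$, possibly designed with full knowledge of the network, does so.*

*Proof.* Clearly 2 implies 3.

Assume 1. The agents in $\mathcal R$ form an autonomous network of type (G1). By the proof of Theorem 4.1(d), their inputs and their reduced state $z$ belong to $L^2$ and tend to zero. Let $x_0$ have the coordinates $x_{\iota(r)rk}$ of their reference agents. Then $x_0$ takes values in $\bigcap_{i\in\mathcal R}\mathcal X_i$, which lies in every $\mathcal X_j$ by 1. Both $\dot x_0-Ax_0$ and $y_i-Cx_0$, $i\in\mathcal R$, belong to $L^2$ and tend to zero. In the states $x_j-x_0$, the remaining agents form a network of type (G2), whose disturbance and noise are linear functions of these signals. Theorem 4.1(d) gives 2.

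Finally, suppose that 3 holds and 1 fails. Then $\ell=1$, and there is a real $v\in\bigcap_{i\in\mathcal R}\mathcal X_i$ outside some $\mathcal X_j$. Start all agents of $\mathcal R$ at $\lambda v$ and the others at zero. The measurements and inputs in $\mathcal R$ do not depend on $\lambda$. Comparing with $\lambda=0$, consensus forces
$$y_j^\lambda-y_j^0-\lambda Ce^{At}v\to0.$$
Let $p$ be the characteristic polynomial of $e^{A_j\tau}$, with $\tau>0$ so small that $\ker p(e^{A\tau})=\mathcal X_j$. By the Cayley–Hamilton theorem and the input bound, $p(\mathsf S_{-\tau})y_j^\lambda$ is bounded independently of $\lambda$. Therefore
$$\limsup_{t\to\infty}|\lambda Ce^{At}p(e^{A\tau})v|\le c\quad\text{for all }\lambda.$$
But $Ce^{At}p(e^{A\tau})v$ is a nonzero exponential polynomial with imaginary exponents, so it does not tend to zero. This is a contradiction. ∎

Taking one agent and $L=1$ in Theorem 4.1(d), and using Remark 1, gives a model-free counterpart of [7].

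**Corollary 4.5.** *For given $m$, $\ell$ and $U$, one output-feedback controller with $|u|\le U$ drives the state to zero, from every initial state, for every strictly proper, stabilizable and detectable linear system with spectrum in the closed left half-plane and any constant input delay.*

**Remark 4.** Rate limits can be imposed as well. Pass (10) through $(2s+1)^{-k}$ before applying it. The applied input and its first $k$ derivatives are then bounded by $U$. Each factor of this filter can be absorbed into the agent, where it replaces $B_i$ by $(I+2A_i)^{-1}B_i$ and modifies $g_i$. Assumptions 1 and 2 are preserved.

**Remark 5.** These results describe what is achievable, and they do not give a practical tuning. The constant $c$ in (12) can be very large and $\delta$ very small. No convergence rate or Lyapunov stability is claimed, and the limit need not be the average of the initial states. Under persistent noise $\zeta_i$ may grow without bound, but it only selects among bounded coefficients.

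## 5 Examples

The following examples are direct applications of Section 4. No numerical simulation is reported.

*Integrators with mixed directions.* Let $\dot x_i=\varrho_iu_i+w_i$ and $y_i=x_i$, with arbitrary $\varrho_i\ne0$, on a strongly connected digraph. Here $n=1$. Without disturbances and noise, consensus is reached with $|u_i|\le U$ and almost linear overshoot. No bound on the $\varrho_i$ or on the number of agents is used. The linearly parameterized drift of [1] is covered only as a disturbance $w_i$ of size below $\delta$, for which Theorem 4.1 gives bounded disagreement. Some restriction on the drift is unavoidable under a hard input limit.

*A double resonance at an unknown frequency.* Let the agents have the transfer functions
$$\frac{\varrho_i(1-s)e^{-\tau_is}}{(1+s)(s^2+\omega^2)^2},$$
with $\varrho_i\neq0$, $\tau_i\ge0$ and $\omega>0$ unknown. Their free responses grow linearly. The same protocol reaches consensus on every digraph with a spanning tree. On a strongly connected digraph, the worst-case overshoot lies between constant multiples of $r^2$ and $r^2\log\log r$, for a suitable $\varphi$.

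*Uncalibrated vehicles.* Let $\ddot y_i=B_iu_i$ in $\mathbb R^3$, with unknown invertible matrices $B_i$. The control directions are now arbitrary rotations, reflections and scalings. Relative positions alone suffice for consensus under any acceleration limit, on every digraph with a spanning tree.

## 6 Conclusion

For linear agents without exponentially unstable modes that have scalar outputs or common imaginary-axis dynamics, unknown control directions and unknown dynamics do not force a control shock. One protocol respects any prescribed input limit and reaches consensus on every graph with a spanning tree on which bounded local control can do so. On strongly connected graphs, and with a leader at zero, it also tolerates bounded noise and attains the optimal overshoot exponent. Fully heterogeneous multi-output agents, switching graphs and practical constants remain open.

## Appendix A: Proofs of Lemmas 3.2 and 3.4

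*Proof of Lemma 3.2.* Work in the algebra of Laplace transforms of finite measures on $[0,\infty)$, with the total variation norm. For small $\gamma>0$, put
$$\theta=e^{-\gamma^2},\qquad P_0(s)=\int_0^1e^{-(s+\gamma^2)t}\,dt,\qquad \kappa=\frac{\gamma}{P_0(0)^{q-1}},\qquad P=\Big(\frac{P_0}{P_0(0)}\Big)^{q-1}.$$
Then $Q=\gamma(s+\gamma^2)^{q-1}P$. The function $P$ is the transform of a probability measure on $[0,q-1]$, so $\|(1-P)/s\|\le q-1$.

Let $V=s/(s+\gamma^2)$. Then $\|V\|\le2$ and $sV^{q-1}=s-\gamma^2\sum_{k=1}^{q-1}V^k$. It follows that
$$s^q+Q=(s+\gamma^2)^{q-1}(s+\gamma)(1-Z),\qquad Z=\frac{\gamma^2}{s+\gamma}\sum_{k=1}^{q-1}V^k+\gamma\,\frac{s}{s+\gamma}\,\frac{1-P}{s}.$$
We have $\|Z\|\le(2^q+2q)\gamma$. For small $\gamma$, the function $s^q+Q$ therefore has no zero with $\operatorname{Re}s\ge0$. Moreover,
$$\frac{Q}{s^q+Q}=\frac{\gamma}{s+\gamma}\,P\,(1-Z)^{-1}$$
has norm at most $(1-\|Z\|)^{-1}\le1+\eta$. ∎

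*Proof of Lemma 3.4.* There are finitely many sets $S$, so it suffices to treat one. If (6) has no chains, take $K_i=0$. Otherwise shift time so that $t_0=0$, and set all signals to zero for $t<0$.

*Step 1: an ideal filter.* Choose $\eta>0$ so that $(1+\eta)W$ has spectral radius less than one. Let $\kappa_\beta$ and $\theta_\beta$ be given by Lemma 3.2 with $q=n_\beta$, and put $T_\beta=\mu^{-1/n_\beta}$.

Take a dyadic $\tau_0>0$ so small that the numbers $e^{-\mathrm j\omega\tau_0}$ are distinct for the distinct frequencies $\omega$ of (6), and that $\tau_0$ times the number of frequencies is at most one. Lagrange interpolation gives polynomials $F_\omega$ in $\mathsf S_{\tau_0}$ whose frequency response is $1$ at $\omega$ and $0$ at the other frequencies. Define
$$K_{\rm id}^\mu=-\mu\sum_\beta G_\beta\,\kappa_\beta\big(1-\theta_\beta e^{\mathrm j\omega_\beta T_\beta}\mathsf S_{T_\beta}\big)^{n_\beta-1}F_{\omega_\beta}. \tag{14}$$
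This filter is block diagonal, and it is real by conjugate symmetry. Its blocks have the form (2). Their arrays are supported on a fixed finite index set and are bounded independently of $\mu$. We first prove (8) for $u_S=K_{\rm id}^\mu e_S+v$.

*Step 2: slow variables.* Put $\xi_{\alpha k}=\mu T_\alpha^{k-1}e^{-\mathrm j\omega_\alpha t}z_{\alpha k}$, so that $\max_{\alpha,k}|\xi_{\alpha k}|=|z|_\mu$. Then
$$T_\alpha\dot\xi_{\alpha k}=\xi_{\alpha,k+1}+T_\alpha^{k-n_\alpha}e^{-\mathrm j\omega_\alpha t}(\mathbf b_{\alpha k}u_S+w_{\alpha k}). \tag{15}$$
Define
$$X=\|\xi\|_I,\qquad Y=|z(0)|_\mu+\|v\|_I+\|w\|_I+\mu\|\nu^S\|_I,\qquad E=\mu^{1/n}X+Y.$$
Below, $O(\cdot)$ is uniform in $t\le t_1$, in $t_1$ and in $\mu$. Since $1/T_\alpha\le\mu^{1/n}$,
$$\mu e_S=\sum_\beta\mathbf c_{\beta1}e^{\mathrm j\omega_\beta t}\xi_{\beta1}+O(E). \tag{16}$$
Hence $u_S=O(X+Y)$, and (15) gives $\dot\xi=O(E)$ on $I$. The jump of $\xi$ at $t=0$ is $O(Y)$. Therefore
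$$\xi-\mathsf S_\tau\xi=O(E)\quad\text{for each fixed }\tau\ge0. \tag{17}$$

*Step 3: the input of each chain.* By (16) and (17), $\mu F_\omega e_S$ equals the sum of the terms of frequency $\omega$ in (16), up to $O(E)$. Also $e^{\mathrm j\omega T}\mathsf S_T(e^{\mathrm j\omega t}\psi)=e^{\mathrm j\omega t}\mathsf S_T\psi$ for any signal $\psi$. With $Q_\beta=\kappa_\beta(1-\theta_\beta\mathsf S_{T_\beta})^{n_\beta-1}$, formula (14) thus gives
$$u_S=-\sum_\beta e^{\mathrm j\omega_\beta t}\sum_{\beta':\,\omega_{\beta'}=\omega_\beta}G_\beta\mathbf c_{\beta'1}\,Q_\beta\xi_{\beta'1}+O(E).$$
By (7), equation (15) becomes
$$\begin{aligned}T_\alpha\dot\xi_{\alpha k}&=\xi_{\alpha,k+1}+O(E),\qquad k<n_\alpha,\\ T_\alpha\dot\xi_{\alpha n_\alpha}&=-Q_\alpha\Big(\xi_{\alpha1}-\sum_\beta W_{\alpha\beta}\xi_{\beta1}\Big)+o_\alpha+O(E).\end{aligned} \tag{18}$$
Here $o_\alpha$ is a fixed linear combination of terms $e^{\mathrm j\Omega t}\psi$, with $\Omega=\omega_\beta-\omega_\alpha\ne0$ and $\psi=Q_\beta\xi_{\beta'1}$. Each such $\psi$ is $O(X)$ and satisfies (17). With $\tau=\pi/|\Omega|$,
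$$e^{\mathrm j\Omega t}\psi=\tfrac12(1-\mathsf S_\tau)(e^{\mathrm j\Omega t}\psi)+\tfrac12e^{\mathrm j\Omega t}(\psi-\mathsf S_\tau\psi), \tag{19}$$
and the last term is $O(E)$.

*Step 4: small gain.* In the time variable $t/T_\alpha$, the uncoupled and unforced part of (18) is a retarded delay system that does not depend on $\mu$. Its characteristic function is $s^{n_\alpha}+Q(s)$. By Lemma 3.2 and the stability theorem for retarded equations [21], its fundamental matrix $\Phi_\alpha$ decays exponentially, and hence so does $\dot\Phi_\alpha$.

The kernel $T_\alpha^{-1}\Phi_\alpha(t/T_\alpha)$ therefore has $L^1$ norm $O(1)$ and total variation $O(1/T_\alpha)$. Applying $1-\mathsf S_\tau$ to it gives a kernel of $L^1$ norm $O(1/T_\alpha)$. By (19), the response to $o_\alpha$ is $O(X/T_\alpha+E)=O(E)$. The response to the initial state is $O(Y)$.

Rescaling time preserves the $L^1$ norm of an impulse response. Variation of constants and Lemma 3.2 thus give
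$$\|\xi_{\alpha1}\|_I\le(1+\eta)\sum_\beta W_{\alpha\beta}\|\xi_{\beta1}\|_I+O(E),\qquad X=O\Big(\max_\beta\|\xi_{\beta1}\|_I+E\Big).$$
Since $I-(1+\eta)W$ has a nonnegative inverse, $X\le c(\mu^{1/n}X+Y)$. For small $\mu$ this gives $X\le cY$, and (16) yields $\mu\|e_S\|_I\le cY$.

*Step 5: rounding.* Round the entries of the ideal arrays to $2^{-h_0}\mathbb Z$. For large $h_0$, independent of $\mu$, the rounded arrays belong to $\mathcal K_{h_0}$. Rounding has the effect of adding at most $c2^{-h_0}\mu\|e_S\|_I$ to $\|v\|_I$. For large $h_0$ this term can be moved to the left side of the last estimate, which proves (8). ∎

## Appendix B: Proof of Lemma 4.2

The function $\Delta(\omega,K)=\det\Pi(\omega,K)$ is a polynomial in the entries of the complex block-diagonal matrix $K$. By Assumption 1, its coefficients are $C^1$ in $\omega$.

We first show that $\Delta(\omega,\cdot)$ is never the zero polynomial. If $\mathrm j\omega$ is not an eigenvalue of $\mathbf A$, take $K=0$. Otherwise take $K=-\eta G$, where $G=\sum_{\beta:\,\omega_\beta=\omega}G_\beta$ and $\eta>0$ is small. The lower right block of $\Pi$ is then invertible, and its Schur complement is
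$$\mathrm j\omega I-\mathbf A+\eta\,\mathbf BG\mathbf C+O(\eta^2).$$
By (7), $\mathbf BG\mathbf C$ induces a map from the kernel of $\mathrm j\omega I-\mathbf A$ to its cokernel whose matrix is the block of $I-W$ at frequency $\omega$. This block is invertible. Hence the Schur complement is invertible for small $\eta$.

Let $k$ be the number of complex entries of $K$. At a zero of $\Delta$, choose a partial derivative with respect to $K$ of least order that does not vanish there. Removing one differentiation gives a polynomial in $K$ that vanishes at the point and has a nonzero complex partial derivative there. Its real differential has rank two. The zero set of $\Delta$ in $\mathbb R\times\mathbb C^k$ is therefore contained in finitely many $C^1$ manifolds of real dimension $2k-1$.

For $\omega\ne0$, the equation $K=\hat K_\Gamma(\mathrm j\omega)$ determines $\Gamma\in\mathbb R^{2k}$ as a $C^1$ function of $(\omega,K)$, because $1$ and $1/(1+\mathrm j\omega)$ are linearly independent over $\mathbb R$. The images of the manifolds under this function have measure zero.

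For $\omega=0$, the function $\Delta(0,\hat K_\Gamma(0))$ is a nonzero polynomial in $\Gamma$, so its zero set also has measure zero. ∎
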